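\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem*{Lemma*}{Lemma}
\newtheorem*{Theorem*}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\Km}{K_{\max}}
\newcommand{\op}{\overline{\theta}}
\newcommand{\os}{\overline{s}}
\newcommand{\oL}{\overline{\mathcal{L}}}
\newcommand{\Lv}{\overline{L}_{\mathsf{v}}}
\newcommand{\vmin}{\upsilon_{\min}}
\newcommand{\vmax}{\upsilon_{\max}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Global Convergence of\\
Variance Reduced and Fast Incremental EM Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

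\begin{document}
\maketitle

\begin{abstract}
\noindent
Stochastic EM methods fit a latent data model without passing over all $n$
observations at every iteration. \citet{karimi2019} proved that two of them,
sEM-VR and FIEM, reach an $\epsilon$-stationary point in
$\mathcal{O}(n^{2/3}/\epsilon)$ iterations. They give a separate proof for each
method, built on a recursion for the distance between the current and the stored
iterates. We give one short proof for both methods, with no such recursion and
no auxiliary potential function. The distance is a sum of past steps. We bound
the means of these steps by the triangle inequality and their noise by
Pythagoras' theorem. The setting and the step sizes are unchanged, and the
constants improve.
\end{abstract}

\section{Introduction}
Fitting a latent data model to observations $y_1,\dots,y_n$ leads to the
possibly non-convex problem
\begin{equation}\label{eq:problem}
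\min_{\theta\in\Theta}\ \oL(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log g(y_i;\theta),
\qquad g(y;\theta)=\int_\Zset f(z,y;\theta)\,\nu(\mathrm{d}z).
\end{equation}
Here $\Theta\subseteq\rset^d$ is convex and $R$ is a smooth convex penalty. The
complete likelihood is a curved exponential family with statistic
$S(z,y)\in\rset^q$,
\[
f(z,y;\theta)=\rho(z,y)\exp\big(\ps{S(z,y)}{\phi(\theta)}-\psi(\theta)\big).
\]
Write $p(z|y;\theta)=f(z,y;\theta)/g(y;\theta)$ and
$L(s,\theta)=R(\theta)+\psi(\theta)-\ps{s}{\phi(\theta)}$. The EM method
\citep{dempster1977} iterates $\theta\mapsto\op\big(n^{-1}\sum_i\os_i(\theta)\big)$, where
\[
\os_i(\theta):=\int_\Zset S(z,y_i)\,p(z|y_i;\theta)\,\nu(\mathrm{d}z),
\qquad \op(s):=\argmin_{\theta\in\Theta}L(s,\theta).
\]

One such iteration costs $n$ conditional expectations. Cheaper iterations are
offered by the incremental EM method \citep{neal1998}, the online EM method
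\citep{cappe2009}, and two variance reduced methods. These two are sEM-VR
\citep{chen2018}, modelled on SVRG \citep{johnson2013}, and FIEM
\citep{karimi2019}, modelled on SAGA \citep{defazio2014}.

Our subject is the main theorem of \citet[Theorem~2]{karimi2019}, which gives the
complexity $\mathcal{O}(n^{2/3}/\epsilon)$ for sEM-VR and FIEM. We do not revisit
their separate $\mathcal{O}(n/\epsilon)$ bound for incremental EM. This paper
makes two contributions.
\begin{itemize}
\item We bound the total noise of a run by its total drift, through one linear
inequality valid for both methods (Lemma~\ref{lem:noise}). The methods differ
only in the \emph{age} of the stored statistic that they read.
\item We deduce the theorem by summing the descent inequality. The bound we obtain
is linear in the condition number $\vmax/\vmin$, where the original is quadratic.
For sEM-VR it has an explicit universal constant and allows a run to end in the
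middle of an epoch.
\end{itemize}

\paragraph{Prior Work}
The $n^{2/3}$ rate for non-convex SVRG and SAGA is due to
\citet{reddi2016a,reddi2016b} and \citet{allenzhu2016}. \citet{karimi2019} adapt
the one-step recursions of Reddi et al.\ to EM, using a gradient identity that
goes back to \citet{delyon1999}. Our Lemma~\ref{lem:model} collects these known
facts about the model, and we reprove it for completeness. \citet{fort2021}
sharpen the constants for FIEM and treat other step sizes and stopping rules.
The most compact earlier route to the $n^{2/3}$ rate that we know is the framework
of \citet{li2020} for gradient methods. It asks for a one-step contraction of the
squared distance to the stored iterates, and is applied to SAGA and to SVRG with
random epochs.

The closest viewpoint to ours is that of \citet{zhu2026}, who treat SAGA as a
method with delays and write the same distance as a sum of past steps. They bound
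the largest delay with high probability, apply the triangle inequality to the
whole sum, and build a Lyapunov function. Their step size is of order $1/n$ up to
logarithms, which does not give the $n^{2/3}$ rate.

The tools that we combine are classical. The common description of SVRG and SAGA
by a memory table is from \citet{hofmann2015}. Splitting a sum of steps into mean
and martingale parts is standard for delayed stochastic gradient methods
\citep{lian2015,stich2020}. Summing the errors before absorbing them is usual for
recursive estimators such as SPIDER-EM \citep{fort2020}, and doing so with norms
of whole sequences is the small-gain principle of \citet{zames1966}. What we add
is the decomposition by age in Lemma~\ref{lem:noise}. It makes these tools apply
to fixed epochs and also to the unbounded random delays of FIEM, which are
correlated with the iterates.

\section{Variance Reduction Techniques for EM Methods}\label{sec:methods}
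Put $F_i(s):=\os_i(\op(s))$ and $F:=n^{-1}\sum_{i=1}^nF_i$. Let
$i_0,j_0,i_1,j_1,\dots$ be independent and uniform on $\{1,\dots,n\}$. We call
$i_k,j_k$ the draws of iteration $k$. From a given $s_0$ and with a constant step
size $\gamma>0$, both methods perform\footnote{The relation $\theta_k=\op(s_k)$
includes $k=0$, as it does in the analysis of \citet{karimi2019}. Their
pseudocode initializes $s_0$ from $\theta_0$ instead. Read literally, it gives
$s_1=s_0$, and their FIEM bound could not hold at $\Km=1$ unless $s_0$ were
stationary.}
\begin{equation}\label{eq:step}
\textsf{M-step: }\ \theta_k=\op(s_k),\qquad\quad
\textsf{sE-step: }\ s_{k+1}=s_k-\gamma\,(s_k-\mathcal{S}_{k+1}),
\end{equation}
where
\begin{equation}\label{eq:proxy}
\mathcal{S}_{k+1}=\frac1n\sum_{i=1}^nF_i(s_{t_i^k})
+F_{i_k}(s_k)-F_{i_k}(s_{t_{i_k}^k}).
\end{equation}
The index $t_i^k$ is the iteration at which the statistic of observation $i$ was
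last stored:
\begin{align*}
&\text{(sEM-VR, epoch length $m$)} & t_i^k&=m\lfloor k/m\rfloor,\\
&\text{(FIEM)} & t_i^k&=\max\big(\{0\}\cup\{k'<k: j_{k'}=i\}\big).
\end{align*}
Thus sEM-VR recomputes the average in \eqref{eq:proxy} once per epoch and ignores
the $j_k$, while FIEM replaces one term of the average per iteration. Given a
budget $\Km\ge1$, the output is $\theta_K$, where $K$ is uniform on
$\{0,\dots,\Km-1\}$ and independent of the draws.

\section{Global Convergence of sEM-VR and FIEM}\label{sec:main}
We first recall the setting, then state two lemmas and the theorem. All three are
proved in the appendix. Let $\mathsf{C}_i$ be the closed convex hull of
$\{S(z,y_i):z\in\Zset\}$ and
\[
\Sset:=\Big\{\textstyle\sum_{i=1}^n\alpha_ic_i:\ c_i\in\mathsf{C}_i,\ \alpha_i\in[-1,1]\Big\}.
\]
With $J_\phi$ the Jacobian of $\phi$, define
\[
B(s):=J_\phi(\op(s))\,\big[\nabla^2_\theta L(s,\op(s))\big]^{-1}J_\phi(\op(s))^\top .
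\]
We keep the labels of \citet{karimi2019}, whose H2 is not a hypothesis of their
Theorem~2.
\begin{description}
\item[H1.] $\Zset$ and $\Sset$ are compact, and
$C_\Zset:=\max_i\int_\Zset\|S(z,y_i)\|\,\nu(\mathrm{d}z)$ is finite. We write
$C_\Sset$ for the diameter of $\Sset$.
\item[H3.] Each map $\theta\mapsto p(z|y_i;\theta)$ is $L_p$-Lipschitz on
$\operatorname{int}\Theta$.
\item[H4.] For $s\in\Sset$, the minimizer $\op(s)$ exists, is unique and lies in
$\operatorname{int}\Theta$, and $J_\phi(\op(s))$ has full rank. The map $\op$ is
$L_\theta$-Lipschitz on $\Sset$.
\item[H5.] The map $B$ is $L_B$-Lipschitz on $\Sset$, with
$\vmin:=\inf_\Sset\lambda_{\min}(B)>0$ and $\vmax:=\sup_\Sset\|B\|<\infty$.
\end{description}

We also inherit two standing conventions from that paper. First, $R,\psi,\phi$
are $C^2$ on $\operatorname{int}\Theta$ and the Hessian in $B(s)$ is invertible.
Second, the run stays in $\Sset$, in the sense that
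$[s_k,s_{k+1}]\subseteq\Sset$ for all $k$. \citet{karimi2019} assert this for
the iterates, and use it for the segments when they apply the descent inequality.
We treat it as part of the setting and do not derive it from the formula for
$\Sset$.\footnote{It is automatic if the assumptions are imposed on the convex set
$n^{-1}\sum_i\mathsf{C}_i+\operatorname{conv}\bigcup_i(\mathsf{C}_i-\mathsf{C}_i)$
in place of $\Sset$, with $s_0$ in that set. Indeed this set contains every value
of \eqref{eq:proxy}, and the step size of Theorem~\ref{thm:main} is less than $1$.
Our proofs apply to that set without change.}

\subsection{The Drift as a Scaled Gradient}
In the space of statistics, the objective and the drift are
\[
V(s):=\oL(\op(s)),\qquad h(s):=s-F(s).
\]
We use the same constants as \citet{karimi2019}:
\[
L_s:=C_\Zset L_pL_\theta,\qquad L_V:=\vmax(1+L_s)+L_BC_\Sset,\qquad
\Lv:=\max\{L_V,L_s\}.
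\]
\begin{Lemma}\label{lem:model}
Assume H1, H3, H4, H5. On $\Sset$, each $F_i$ is $L_s$-Lipschitz, $\nabla V$ is
$L_V$-Lipschitz, and
\begin{equation}\label{eq:angle}
\vmin\|h\|^2\le\ps{\nabla V}{h},\qquad \|\nabla V\|^2\le\vmax\ps{\nabla V}{h}.
\end{equation}
\end{Lemma}

\subsection{The Noise of a Run and the Convergence Rate}
Split each step of \eqref{eq:step} into drift and noise:
\begin{equation}\label{eq:split}
s_{k+1}=s_k-\gamma(h_k+\xi_k),\qquad h_k:=h(s_k),\qquad
\xi_k:=F(s_k)-\mathcal{S}_{k+1}.
\end{equation}
We measure a random sequence $u=(u_k)_{0\le k<\Km}$, such as $h=(h_k)$ or
$\xi=(\xi_k)$, by the Hilbert norm
\[
\tn{u}^2:=\sum_{k=0}^{\Km-1}\EE\|u_k\|^2 .
\]
Set $N:=m$ for sEM-VR and $N:=2n$ for FIEM.

\begin{Lemma}\label{lem:noise}
Suppose that each $F_i$ is $L_s$-Lipschitz on $\Sset$. Then $\xi_k$ has mean zero
given the draws of the iterations before $k$, and
\begin{equation}\label{eq:gain}
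\tn{\xi}\le\gamma L_s\big(N\,\tn{h}+\sqrt N\,\tn{\xi}\big).
\end{equation}
\end{Lemma}

This inequality explains the exponent $2/3$. For $N$ of order $n$ and
$\gamma\ll n^{-1/2}$, it says that $\tn{\xi}\lesssim\gamma n\tn{h}$. The objective
decreases over the run as long as $\gamma\tn{\xi}^2\lesssim\tn{h}^2$, and this
holds when $\gamma^3n^2\lesssim1$. The theorem supplies the constants.

\begin{Theorem}\label{thm:main}
Assume H1, H3, H4, H5. Let $0<\mu\le1/5$ and $\gamma=\mu\vmin/(\Lv n^{2/3})$. Run
FIEM, or sEM-VR with any epoch length $m\le n/\mu$. For every $\Km\ge1$,
\begin{equation}\label{eq:main}
\EE\|\nabla V(s_K)\|^2\le n^{2/3}\,\frac{2\Lv}{\mu\Km}\,\frac{\vmax}{\vmin}\,
\EE\big[V(s_0)-V(s_{\Km})\big].
\end{equation}
\end{Theorem}

\begin{Corollary}[Theorem 2 of \citealp{karimi2019}]
Assume H1, H3, H4, H5, and write $D:=\EE[V(s_0)-V(s_{\Km})]$.
\begin{itemize}
\item There is a universal $\mu\in(0,1)$ for which sEM-VR with
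$\gamma=\mu\vmin/(\Lv n^{2/3})$ and $m=n/(2\mu^2\vmin^2+\mu)$ satisfies, whenever
$m$ divides $\Km$,
\[
\EE\|\nabla V(s_K)\|^2\le n^{2/3}\,\frac{2\Lv}{\mu\Km}\,\frac{\vmax^2}{\vmin^2}\,D .
\]
\item FIEM with $\gamma=\vmin/(\alpha\Lv n^{2/3})$ and $\alpha=\max\{6,1+4\vmin\}$
satisfies, for every $\Km\ge1$,
\[
\EE\|\nabla V(s_K)\|^2\le n^{2/3}\,\frac{\alpha^2\Lv}{\Km}\,\frac{\vmax^2}{\vmin^2}\,D .
\]
\end{itemize}
\end{Corollary}
\begin{proof}
For sEM-VR take $\mu=1/5$. Then $m\le5n=n/\mu$, also after rounding $m$ up or down
to a positive integer. For FIEM take $\mu=1/\alpha\le1/6$, so that
$2/\mu\le\alpha^2$. In both cases \eqref{eq:main} applies and shows that $D\ge0$.
It remains to use $\vmax/\vmin\ge1$.
\end{proof}

\paragraph{Comparing the proofs}
The arguments of \citet{reddi2016a,reddi2016b}, \citet{karimi2019} and
\citet{li2020} follow the squared distance to the stored iterates one step at a
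time. Young's inequality, with a parameter $\beta$ to be tuned, produces a growth
factor such as $1+\gamma\beta+2\gamma^2L_s^2$, which must then be controlled. For
sEM-VR, \citet{karimi2019} do this with a periodic Lyapunov function whose weights
solve a backward recursion. They estimate the $m$th power of the factor and obtain
$\mu$ from a quadratic inequality. For FIEM they derive a second recursion, check
that it contracts, unroll it and estimate the resulting fraction.

No growth factor arises in our proof, so none of these steps is needed. They are
replaced by the identity \eqref{eq:ages} below and two norm estimates. The only
computation that depends on the method is the probability that a stored statistic
is at least $r$ iterations old.

\section{Conclusion}
The $\mathcal{O}(n^{2/3}/\epsilon)$ complexity of sEM-VR and FIEM has a single
cause. During the lifetime of a stored statistic, which is of order $n$, the drift
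accumulates by a factor $n$ and the noise only by a factor $\sqrt n$. Expressed in
the norm of the whole run, this is the linear inequality \eqref{eq:gain}, and the
convergence rate follows from it and the descent inequality for $V$.

\appendix

\section{Proof of Lemma~\ref{lem:model}}
\begin{Lemma*}
Assume H1, H3, H4, H5. On $\Sset$, each $F_i$ is $L_s$-Lipschitz, $\nabla V$ is
$L_V$-Lipschitz, $\vmin\|h\|^2\le\ps{\nabla V}{h}$ and
$\|\nabla V\|^2\le\vmax\ps{\nabla V}{h}$.
\end{Lemma*}
\begin{proof}
By H1 and H3, $\os_i$ is $C_\Zset L_p$-Lipschitz. By H4, $F_i=\os_i\circ\op$ is
then $L_s$-Lipschitz.

Fix $s\in\Sset$ and write $J=J_\phi(\op(s))$. The interior minimizer $\op(s)$
satisfies
\begin{equation}\label{eq:foc}
\nabla(R+\psi)(\op(s))=J^\top s .
\end{equation}
Since $\op$ is continuous, the implicit function theorem shows that it agrees near
$s$ with a $C^1$ map whose Jacobian at $s$ is
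$[\nabla_\theta^2L(s,\op(s))]^{-1}J^\top$. Derivatives at boundary points of
$\Sset$ refer to this extension. Each $S(\cdot,y_i)$ is bounded by H1, so we may
differentiate \eqref{eq:problem} under the integral sign. With \eqref{eq:foc},
this gives
\[
\nabla\oL(\op(s))=\nabla(R+\psi)(\op(s))-J^\top F(s)=J^\top h(s).
\]
The chain rule now yields $\nabla V(s)=B(s)h(s)$. The matrix $B(s)$ is symmetric
with spectrum in $[\vmin,\vmax]$. Hence $\vmin I\preceq B(s)$ and
$B(s)^2\preceq\vmax B(s)$, which proves the two inequalities.

Finally, $h$ is $(1+L_s)$-Lipschitz, and $\|h\|\le C_\Sset$ because $F$ takes its
values in $n^{-1}\sum_i\mathsf{C}_i\subseteq\Sset$. Therefore
\[
\|\nabla V(s)-\nabla V(s')\|\le\|B(s)\|\,\|h(s)-h(s')\|+\|B(s)-B(s')\|\,\|h(s')\|
\le L_V\|s-s'\|. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}
\begin{Lemma*}
Suppose that each $F_i$ is $L_s$-Lipschitz on $\Sset$. Then $\xi_k$ has mean zero
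given the draws of the iterations before $k$, and
$\tn{\xi}\le\gamma L_s(N\tn{h}+\sqrt N\,\tn{\xi})$.
\end{Lemma*}
\begin{proof}
The vectors $\delta_i^k:=F_i(s_k)-F_i(s_{t_i^k})$ depend only on the draws before
iteration $k$, and $\xi_k=n^{-1}\sum_i\delta_i^k-\delta_{i_k}^k$ by
\eqref{eq:proxy}. So $\xi_k$ averages to zero over $i_k$ when all other draws are
fixed. A variance is at most the second moment, hence
$\EE\|\xi_k\|^2\le\EE\|\delta_{i_k}^k\|^2$ and
\begin{equation}\label{eq:var}
\tn{\xi}\le L_s\tn{d},\qquad\text{where } d_k:=s_k-s_{t_{i_k}^k}.
\end{equation}

For $1\le r\le k$, let $\chi_{k,r}$ be the indicator of $\{t_{i_k}^k\le k-r\}$,
the event that the statistic read at iteration $k$ has age at least $r$. For a
sequence $u$, put $(T_ru)_k:=\chi_{k,r}\,u_{k-r}$ if $r\le k$ and $(T_ru)_k:=0$
otherwise. Adding up the steps \eqref{eq:split} from iteration $t_{i_k}^k$ to
iteration $k-1$ gives
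\begin{equation}\label{eq:ages}
d=-\gamma\sum_{r\ge1}T_rh-\gamma\sum_{r\ge1}T_r\xi ,
\end{equation}
where the terms with $r\ge\Km$ vanish. The indicators are explicit.
\begin{itemize}
\item For sEM-VR, $\chi_{k,r}$ is deterministic and at most
$q_r:=\mathbf{1}\{r<m\}$.
\item For FIEM, $\chi_{k,r}=\mathbf{1}\{i_k\notin\{j_{k-r+1},\dots,j_{k-1}\}\}$,
which has mean $q_r:=(1-1/n)^{r-1}$ (with $q_1=1$).
\end{itemize}
In both cases $\sum_rq_r\le\sum_r\sqrt{q_r}\le N$. For FIEM this follows from
$\sqrt{1-1/n}\le1-1/(2n)$.

\emph{Size of the terms.} The indicator $\chi_{k,r}$ involves only draws made
after iteration $k-r$, so it is independent of $(h_{k-r},\xi_{k-r})$. Hence
\[
\tn{T_rh}^2\le q_r\tn{h}^2,\qquad \tn{T_r\xi}^2\le q_r\tn{\xi}^2 .
\]

\emph{Orthogonality.} Let $r<r'\le k$. In the product
$\chi_{k,r}\,\chi_{k,r'}\ps{\xi_{k-r}}{\xi_{k-r'}}$, only $\xi_{k-r}$ depends on
$i_{k-r}$. Averaging over this one draw shows that the product has mean zero. So
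the sequences $T_r\xi$ are pairwise orthogonal.

Apply the triangle inequality to the first sum in \eqref{eq:ages} and Pythagoras'
theorem to the second:
\[
\tn{d}\le\gamma\Big(\sum_r\sqrt{q_r}\Big)\tn{h}
+\gamma\Big(\sum_rq_r\Big)^{1/2}\tn{\xi}
\le\gamma\big(N\tn{h}+\sqrt N\,\tn{\xi}\big).
\]
Together with \eqref{eq:var}, this is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{Theorem*}
Assume H1, H3, H4, H5. Let $0<\mu\le1/5$ and $\gamma=\mu\vmin/(\Lv n^{2/3})$. For
FIEM, and for sEM-VR with $m\le n/\mu$, the bound \eqref{eq:main} holds for every
$\Km\ge1$.
\end{Theorem*}
\begin{proof}
Since $\Lv\ge L_V\ge\vmin L_s$, we have $\gamma L_s\le\mu n^{-2/3}$. Both methods
have $N\le n/\mu$, so $\gamma L_sN\le n^{1/3}$ and
$\gamma L_s\sqrt N\le\sqrt\mu\le1/2$. The norms are finite because a run has
finitely many outcomes. Lemma~\ref{lem:noise} therefore gives
$\tn{\xi}\le2n^{1/3}\tn{h}$. As $\xi_k$ is conditionally centred,
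\begin{equation}\label{eq:total}
\tn{h+\xi}^2=\tn{h}^2+\tn{\xi}^2\le5n^{2/3}\tn{h}^2 .
\end{equation}

By Lemma~\ref{lem:model}, $\nabla V$ is $\Lv$-Lipschitz on $[s_k,s_{k+1}]$, so
\[
V(s_k)-V(s_{k+1})\ge\gamma\ps{\nabla V(s_k)}{h_k+\xi_k}
-\frac{\gamma^2\Lv}{2}\|h_k+\xi_k\|^2 .
\]
Put $G:=\sum_{k<\Km}\EE\ps{\nabla V(s_k)}{h_k}$. Take expectations and sum over
$k<\Km$. Using \eqref{eq:total}, the value of $\gamma$, and then
$\vmin\tn{h}^2\le G$ from \eqref{eq:angle}, we get
\[
\EE\big[V(s_0)-V(s_{\Km})\big]\ge\gamma G-\frac{5\mu}{2}\,\gamma\,\vmin\tn{h}^2
\ge\frac{\gamma}{2}\,G .
\]
The index $K$ is uniform and independent of the draws. The second inequality in
\eqref{eq:angle} thus gives
\[
\EE\|\nabla V(s_K)\|^2\le\frac{\vmax\,G}{\Km}
\le\frac{2\vmax}{\gamma\Km}\,\EE\big[V(s_0)-V(s_{\Km})\big],
\]
which is \eqref{eq:main}.
\end{proof}

\end{document}
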